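# Simultaneous Dissipativity: Data-Driven Decentralized Control of Single-Output Subsystems Without Choosing Supply Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dissipativity-based decentralized control, each subsystem commits to a supply rate, although the right choice depends on the rest of the network. We remove this choice for discrete-time linear subsystems with one interconnection output and measured state and port signals. Given a compact set of data-consistent models, we prove that the static quasi-definite supply rates that state feedback can strictly enforce with a common quadratic storage function form a convex set. We then construct one adaptive controller that, for bounded inputs, satisfies all of these dissipation inequalities at once, up to additive constants. Hence, if coupling and noise are bounded, controllers with no communication and no knowledge of the interconnection attain every $\ell_2$ gain that a centralized design with such supply rates certifies, up to an additive constant. They also drive the state to zero under finite-energy noise. For unbounded coupling, including linear coupling, the same holds for the transmitted outputs if each subsystem can mute its output temporarily.

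## I. Introduction

Dissipativity theory reduces the stability of a network to one inequality for each subsystem and one for the interconnection [2], [3]. In control design, a subsystem can usually be made dissipative with respect to many supply rates, each with its own feedback gain. The difficulty is to select supply rates that fit together.

Existing methods select them by network-level optimization [3], [5], by iterative exchange of messages [6], [7], or by a convention fixed beforehand [4], [8]. The first two need coordination. The third is conservative, and part of this conservatism is caused by the lack of information itself [9].

Nakano et al. [1] pose the problem for unknown subsystems and an unknown interconnection. They describe the enforceable supply rates by a linear matrix inequality (LMI) in noisy local data, and let each subsystem select one without coordination. They leave online adaptation, performance and dynamic interconnections for future work. Example 1 below shows that no static gain chosen from a local model and local coupling weights can match a centralized design.

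Adaptive methods offer another route. Classical decentralized schemes impose structural conditions on the coupling [10]. Black-box stabilization has a worst-case transient that is exponential in the dimension [11], and the distributed method of [12] uses communication. These methods do not address the selection of supply rates.

In this paper we exchange the quantifiers. Instead of one controller for each supply rate, we construct one controller for all of them. Throughout, supply rates are static, quadratic and quasi-definite, and "enforceable" is meant in the sense of Definition 1. The contributions are as follows:

- For subsystems with one interconnection output and any number of inputs, the enforceable supply rates form a convex set (Theorem 1).
- For such subsystems and bounded inputs, one controller enforces all these supply rates, up to additive constants (Theorems 2 and 3).
- For bounded coupling and noise, these local controllers recover every gain certified by a centralized design with these supply rates, up to an additive constant. The coupling may be nonlinear, time-varying and dynamic (Corollary 1).
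- For unbounded coupling, an output relay gives the corresponding guarantee. Under uniform local bounds, the average number of muted steps does not grow with the network size (Theorem 4 and Corollary 2).

Section II collects preliminaries and Section III states the problems. Section IV contains the main results. Section V treats unbounded coupling. Section VI gives examples and counterexamples, and Section VII concludes.

## II. Preliminaries

### A. Notation and matrix theory

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The projection onto a compact convex set $\Omega$ of symmetric matrices is $\operatorname{proj}_\Omega$. Sums over $t<T$ start at $t=0$.

**Proposition 1 (Dualization lemma [13]).** *Let $\Psi$ be symmetric and invertible, and let $\mathcal G$ be a subspace whose dimension equals the number of positive eigenvalues of $\Psi$. Then $\Psi$ is positive definite on $\mathcal G$ if and only if $\Psi^{-1}$ is negative definite on $\mathcal G^\perp$.*

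The next fact is a case of a representation due to Saunderson [14]. We include its short proof.

**Proposition 2.** *Let $\Pi$ be symmetric and invertible, of size at least two, with exactly one negative eigenvalue. Then $\operatorname{tr}\Pi^{-1}<0$ if and only if $\operatorname{tr}(Y\Pi Y)>0$ for every nonzero symmetric $Y$ with $\operatorname{tr}Y=0$.*

*Proof.* After an orthogonal change of basis, $\Pi=\operatorname{diag}(\pi_0,\pi_1,\dots)$, where only $\pi_0$ is negative. Then
$$\operatorname{tr}(Y\Pi Y)=\sum_j\pi_jY_{jj}^2+\sum_{j<l}(\pi_j+\pi_l)Y_{jl}^2 .$$
By Proposition 1, the first sum is positive definite on the hyperplane $\sum_jY_{jj}=0$ exactly when $\sum_j1/\pi_j<0$. In that case $1/\pi_l<1/|\pi_0|$ for each $l\ge1$, so all coefficients of the second sum are positive. ∎

### B. Dissipativity theory

Consider a system with input $v\in\mathbb R^q$, output $y\in\mathbb R^p$ and port vector $r=(v,y)$. It is dissipative with respect to the supply rate $r^\top Sr$ if the increments of some nonnegative function of its state never exceed $r^\top Sr$. The accumulated supply is then bounded below.

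We call the symmetric matrix $S$ *quasi-definite* if its diagonal blocks satisfy $S_{vv}\succ0$ and $S_{yy}\prec0$. Such matrices form an open convex set. Each is invertible and has exactly $p$ negative eigenvalues. This sign condition is also used in [4] and in the convex version of [1, Algorithm 1].

## III. Problem Formulation

### A. System class

We consider $k$ subsystems
$$\begin{aligned}x_i(t+1)&=A_ix_i+B_{1,i}u_i+B_{2,i}v_i+w_{1,i},\\ y_i(t)&=C_ix_i+D_{1,i}u_i+D_{2,i}v_i+w_{2,i}.\end{aligned}\tag{1}$$
Here $x_i\in\mathbb R^{n_i}$ is the state, $u_i$ is the control input, and $w_i=(w_{1,i},w_{2,i})$ is noise. The port vector $r_i=(v_i,y_i)$ consists of the interconnection input $v_i\in\mathbb R^{q_i}$ and output $y_i\in\mathbb R^{p_i}$. In statements about the network, symbols without an index denote stacked vectors.

The interconnection is any relation between the sequences $v$, $y$ and a noise sequence $\xi$. The model in [1] is $v=My+\xi$. Our statements apply to every trajectory that satisfies all the equations.

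### B. Data collection and available information

Controller $i$ measures $x_i$ and $r_i$. It knows nothing about the interconnection or the other subsystems. Its knowledge of its own dynamics is as follows.

**Assumption 1.** The matrices in (1) belong to a compact set $\Sigma_i$ known to controller $i$.

In the setting of [1], recorded samples of $(x_i,u_i,v_i)$ and $(x_i(t+1),y_i)$ form the columns of matrices $R_i$ and $R_i^+$. The set $\Sigma_i$ consists of all system matrices $\Theta$ whose residual $W=R_i^+-\Theta R_i$ satisfies
$$[\,I\;\;W\,]\,\Phi_i\,[\,I\;\;W\,]^\top\succeq0$$
for a known $\Phi_i$. This set is compact if $R_i$ has full row rank and the lower right block of $\Phi_i$ is negative definite. Assumption 1 is in force throughout.

### C. Control objective

**Definition 1.** A quasi-definite $S$ is *enforceable* for subsystem $i$ if there are $K$ and $P\succ0$ such that, with $u=Kx$ and $V(x)=x^\top P^{-1}x$,
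$$V(x^+)-V(x)<r^\top Sr+|w|^2\tag{2}$$
for all models in $\Sigma_i$ and all $(x,v,w)\ne0$. Here $x^+$ and $y$ are given by (1). The set of enforceable matrices is $\mathcal S_i$.

The set $\mathcal S_i$ is open because $\Sigma_i$ is compact. The term $|w|^2$ only fixes a scale: if (2) holds for $w=0$, then $(\varepsilon S,\varepsilon V)$ satisfies (2) for all small $\varepsilon>0$.

**Definition 2.** A *certificate of level* $\gamma\in(0,\infty)$ consists of matrices $S_i^\star\in\mathcal S_i$ and a number $\kappa\ge0$ such that all signals allowed by the interconnection satisfy
$$\sum_{t<T}\Big(\sum_i r_i^\top S_i^\star r_i+\gamma^{-2}|y|^2-\kappa|\xi|^2\Big)\le0\quad\text{for all }T.\tag{3}$$
The associated noise energy is $E(T)=\sum_{t<T}(|w|^2+\kappa|\xi|^2)$.

A centralized designer who knows a certificate applies the corresponding static gains and obtains
$$\gamma^{-2}\sum_{t<T}|y|^2\le E(T)+\sum_iV_i(x_i(0)).$$

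For $v=My+\xi$, matrices $S_i^\star\in\mathcal S_i$ form a certificate of some level as soon as $\sum_ir_i^\top S_i^\star r_i<0$ for all $y\ne0$ with $v=My$. By Proposition 1, this is the global condition of [1, Proposition 4].

We take this global condition as the benchmark, since the decentralized tests in [1] are intended as sufficient conditions for it. One of them, [1, Lemma 1], admits no coupling as printed when $p_i=1$ and $F_i<0$. Evaluated at the coordinate vector of a neighbor $j\ne i$, it requires $F_iM_{ij}^2\ge0$.

**Problem 1.** From $\Sigma_i$ alone, construct a causal controller under which $\sum_{t<T}(r_i^\top Sr_i+|w_i|^2)$ is bounded below, for every $S\in\mathcal S_i$ and all bounded $v_i$ and $w_i$.

**Problem 2.** Construct local controllers such that, whenever a certificate of level $\gamma$ exists, the network has gain $\gamma$ up to an additive constant, and $x(t)\to0$ if $E(\infty)<\infty$.

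## IV. Simultaneous Dissipativity and Decentralized Control

We first prove that the enforceable set is convex. We then let the controller move through this set in response to its port measurements. In Sections IV-A to IV-C we drop the index $i$.

### A. Convexity of the enforceable supply rates

The LMI of [1] is convex in $S^{-1}$. The measured supply, however, is linear in $S$, and adaptation needs convexity in that variable.

**Theorem 1.**

*(a) If $p=1$, then $\mathcal S$ is convex.*

*(b) For any $p$, the members of $\mathcal S$ of the form $\operatorname{diag}(S_{vv},-\varrho I)$ form a convex set.*

*Proof.* Let $S$ be quasi-definite and put $\bar S=\operatorname{diag}(I_{n+p},S)$. Inequality (2) says that $\operatorname{diag}(P^{-1},-P^{-1},\bar S)$ is positive definite on the subspace of vectors $(x,x^+,w,v,y)$ that satisfy the closed-loop equations. This subspace has dimension $2n+p+q$, which equals the number of positive eigenvalues.

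Put $L=KP$. By Proposition 1, inequality (2) is equivalent to $\mathcal F(P,L,\bar S^{-1})\prec0$ for all models in $\Sigma$, where
$$\mathcal F(P,L,X)=\begin{bmatrix}AP+B_1L\\CP+D_1L\end{bmatrix}P^{-1}\begin{bmatrix}AP+B_1L\\CP+D_1L\end{bmatrix}^{\top}-\begin{bmatrix}P&0\\0&0\end{bmatrix}+NXN^\top\tag{4}$$
and
$$N=\begin{bmatrix}-I&0&-B_2&0\\0&-I&-D_2&I\end{bmatrix}.$$

Let $\mathcal X$ be the set of symmetric $X$ for which some $P\succ0$ and $L$ make (4) negative definite for all models. The map $\mathcal F$ is jointly matrix convex, positively homogeneous, and nondecreasing in $X$. Hence $\mathcal X$ is a convex cone that is closed under subtraction of positive semidefinite matrices. It is open because $\Sigma$ is compact. A quasi-definite $S$ is enforceable exactly when $\bar S^{-1}\in\mathcal X$.

Let $S_0,S_1\in\mathcal S$ and $S_\lambda=(1-\lambda)S_0+\lambda S_1$ with $0<\lambda<1$. Then $S_\lambda$ is quasi-definite.

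(a) Suppose that $\bar S_\lambda^{-1}\notin\mathcal X$. Separation from the open convex cone $\mathcal X$ gives a symmetric $Z$ with
$$\operatorname{tr}(ZX)<0\le\operatorname{tr}(Z\bar S_\lambda^{-1})\quad\text{for all }X\in\mathcal X.$$
Since $\mathcal X$ is closed under subtraction of positive semidefinite matrices, $Z\succeq0$.

The matrix $\bar S_\lambda^{-1}$ has a positive eigenvalue, so there is $Z'\succ0$ with $\operatorname{tr}(Z'\bar S_\lambda^{-1})\ge0$. Adding a small positive multiple of $Z'$ to $Z$, we obtain $Z\succ0$ with
$$\operatorname{tr}(Z\bar S_0^{-1})<0,\qquad\operatorname{tr}(Z\bar S_1^{-1})<0,\qquad\operatorname{tr}(Z\bar S_\lambda^{-1})\ge0 .$$

Put $\Pi_j=Z^{-1/2}\bar S_jZ^{-1/2}$ for $j\in\{0,\lambda,1\}$. Since $p=1$, each $\Pi_j$ has exactly one negative eigenvalue. Moreover, $\operatorname{tr}\Pi_j^{-1}=\operatorname{tr}(Z\bar S_j^{-1})$.

By Proposition 2, $\operatorname{tr}(Y\Pi_jY)>0$ for $j=0,1$ and all nonzero traceless symmetric $Y$. These inequalities are linear in $\Pi_j$, so they also hold for $\Pi_\lambda$. Proposition 2 then gives $\operatorname{tr}\Pi_\lambda^{-1}<0$, a contradiction.

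(b) The matrix $\bar S_\lambda/\varrho_\lambda$ is a convex combination of $\bar S_0/\varrho_0$ and $\bar S_1/\varrho_1$. All three consist of a positive definite block and the block $-I$. Inversion is matrix convex on positive definite matrices. Therefore $\varrho_\lambda\bar S_\lambda^{-1}$ is bounded above by a convex combination of $\varrho_0\bar S_0^{-1}$ and $\varrho_1\bar S_1^{-1}$, and belongs to $\mathcal X$. ∎

*Computation from data.* For the compact data-consistent sets of Section III-B, the strict matrix S-lemma [15] turns (4) into a single LMI. It is the LMI of [1, Theorem 1], made strict and with $I_{n+p}$ subtracted from its leading block. When $p=1$, the convex hull of any finite list of supply matrices found in this way is enforceable.

### B. Local controller design

Fix a nonempty compact convex set $\Omega\subset\mathcal S$. If $p=1$, Theorem 1 shows that every compact subset of $\mathcal S$ lies in such a set. The results of this subsection hold for any $p$. The letter $c$ denotes constants that depend only on $\Sigma$, $\Omega$ and the following schedule.

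**Lemma 1.** *There are continuous maps $S\mapsto K(S)$ and $S\mapsto P(S)\succ0$ on $\Omega$, and constants $0<\eta\le\mu\le1$ and $\rho<1$, with the following properties. First, $S_{vv}\succeq2\mu I$ on $\Omega$. Second, put $V_S(x)=x^\top P(S)^{-1}x$ and $u=K(S)x$. For all $S,S'\in\Omega$ with $\|S'-S\|\le\eta$, all models in $\Sigma$, and all $(x,v,w)$,*
$$V_{S'}(x^+)-V_S(x)\le r^\top Sr+|w|^2-2\mu(|x|^2+|r|^2),\tag{5}$$
$$V_{S'}(x^+)\le\rho V_S(x)+c|v|^2+|w|^2 .\tag{6}$$

*Proof.* A pair $(P,L)$ that makes (4) negative definite at $X=\bar S^{-1}$ also does so for nearby $S$. Cover $\Omega$ by finitely many such neighborhoods, and average the corresponding pairs with a Lipschitz partition of unity. By convexity of $\mathcal F$, the resulting Lipschitz maps $P(S)$ and $L(S)$ satisfy (2) with $K(S)=L(S)P(S)^{-1}$.

The gap in (2) is a positive definite quadratic form in $(x,v,w)$. It depends continuously on a point of the compact set $\Omega\times\Sigma$. For small $\mu$, it is therefore at least $2\mu(|x|^2+|r|^2+|x^+|^2)$, and also $S_{vv}\succeq2\mu I$. Choose $\eta\le\mu$ so small that $\|S'-S\|\le\eta$ implies $V_{S'}(x^+)-V_S(x^+)\le2\mu|x^+|^2$. This proves (5).

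Since $S_{yy}\prec0$ on the compact set $\Omega$, we have $r^\top Sr\le c|v|^2$. Together with $V_S(x)\le c|x|^2$, this turns (5) into (6). ∎

**Algorithm 1 (Adaptation of the supply rate).** Choose any $S(0)\in\Omega$. At each time $t$:

1. Apply $u(t)=K(S(t))x(t)$.
2. Measure $r(t)$ and set $m(t)=\max\{1,|r(0)|^2,\dots,|r(t)|^2\}$.
3. Update
$$S(t+1)=\operatorname{proj}_\Omega\Big(S(t)-\frac{\eta}{m(t)}\,r(t)r(t)^\top\Big).\tag{7}$$

The update moves toward the supply rates that currently receive the least supply. For scalar $v$ and $y$, it adapts three numbers.

**Theorem 2.** *Apply Algorithm 1 and let $S^\star\in\Omega$ be arbitrary. Put*
$$V(t)=V_{S(t)}(x(t)),\qquad\Delta(t)=\frac{\|S(t)-S^\star\|^2}{2\eta},\qquad\beta(T)=1+\max_{t<T}(|v|^2+|w|^2).$$
*For every model in $\Sigma$, every initial state and all inputs,*
$$V(t+1)-V(t)+m(t)\big(\Delta(t+1)-\Delta(t)\big)\le r^\top S^\star r+|w|^2-\mu(|x|^2+|r|^2),\tag{8}$$
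$$\sum_{t<T}(r^\top S^\star r+|w|^2)\ge\mu\sum_{t<T}(|x|^2+|r|^2)-c\,\big(|x(0)|^2+\beta(T)\big).\tag{9}$$

*Proof.* The projection is nonexpansive and $\|rr^\top\|=|r|^2\le m(t)$. Thus $\|S(t+1)-S(t)\|\le\eta$, and Lemma 1 applies at every step. Expanding the squared distance to $S^\star$ also gives
$$m(t)\big(\Delta(t+1)-\Delta(t)\big)\le r^\top\big(S^\star-S(t)\big)r+\tfrac\eta2|r|^2 .\tag{10}$$
Adding (5) cancels $r^\top S(t)r$ and proves (8).

Since $m$ is nondecreasing, summation by parts yields
$$\sum_{t<T}m(t)\big(\Delta(t)-\Delta(t+1)\big)\le m(T-1)\,\frac{(\operatorname{diam}\Omega)^2}{2\eta}.$$
Summing (8) therefore gives
$$\sum_{t<T}(r^\top S^\star r+|w|^2)\ge\mu\sum_{t<T}(|x|^2+|r|^2)-V(0)-c\,m(T-1).\tag{11}$$
By (6) and (1), $m(T-1)\le c(|x(0)|^2+\beta(T))$. This proves (9). ∎

While $m$ is constant, (8) is an ordinary dissipation inequality for the closed loop with state $(x,S)$. The storage function $V+m\Delta$ depends on $S^\star$, but the controller does not.

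### C. One controller for all enforceable supply rates

We now remove the dependence on $\Omega$ and solve Problem 1 for $p=1$.

**Theorem 3.** *Let $p=1$ and $\mathcal S\ne\emptyset$. There is a causal controller, constructed from $\Sigma$ alone, with the following properties for every model in $\Sigma$.*

*(a) For every $S^\star\in\mathcal S$ and $\bar\beta\ge1$ there are $\varepsilon>0$ and $\bar c<\infty$ such that*
$$\sum_{t<T}(r^\top S^\star r+|w|^2)\ge\varepsilon\sum_{t<T}|r|^2-\bar c\quad\text{for all }T,\tag{12}$$
*whenever $|x(0)|^2\le\bar\beta$ and $\sup_T\beta(T)\le\bar\beta$.*

*(b) If $r$ and $w$ are square summable, then so is $x$, and the feedback gain converges.*

*Proof.* By Theorem 1, $\mathcal S$ is open and convex. It is therefore the union of nonempty compact convex sets $\Omega_1\subset\Omega_2\subset\cdots$. Let $\mu_\nu\le1\le c_\nu$ be constants for which (9) holds on $\Omega_\nu$, and put
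$$g_\nu(t)=c_\nu(|x(t)|^2+\nu).$$

The controller works in stages, with $t_1=0$. At time $t_\nu$ it restarts Algorithm 1 with the set $\Omega_\nu$. The next stage begins at the first $T>t_\nu$, if any, for which
$$\mu_\nu\sum_{t_\nu\le t<T}|r|^2\ge g_\nu(t_\nu)+g_{\nu+1}(T).\tag{13}$$
This test uses only $x(T)$ and earlier measurements.

(a) Choose $\varepsilon>0$ with $S'=S^\star-\varepsilon I\in\mathcal S$. Choose $\nu_0\ge\bar\beta$ with $S'\in\Omega_{\nu_0}$. Write
$$J(\tau,T)=\sum_{\tau\le t<T}(r^\top S'r+|w|^2).$$
We must bound $J(0,T)$ from below.

Let $\nu\ge\nu_0$. By (9), $J(t_\nu,T)\ge-g_\nu(t_\nu)$ throughout stage $\nu$. If the stage ends, (9) and (13) give $J(t_\nu,t_{\nu+1})\ge g_{\nu+1}(t_{\nu+1})$. Thus each completed stage covers the largest possible deficit of the next. It follows that
$$J(t_{\nu_0},T)\ge-g_{\nu_0}(t_{\nu_0})\quad\text{for all }T\ge t_{\nu_0}.$$

During the first $\nu_0-1$ stages, repeated use of (6) bounds $x$ and $r$ by a constant that depends only on $\nu_0$ and $\bar\beta$. The right side of (13) is then bounded. Hence so is the port energy of each of these stages, whether or not it ends. This bounds $|J(0,T)|$ for $T\le t_{\nu_0}$. It also bounds $g_{\nu_0}(t_{\nu_0})$ if stage $\nu_0$ is reached, which proves (12).

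(b) Each completed stage has port energy at least one, so there is a last stage. In that stage, (6) shows that $x$ is square summable. By (7), the total variation of $S(t)$ is at most $\eta\sum_t|r|^2$. Hence $K(S(t))$ converges. ∎

*Comparison with other works.* The dual inequality (4) comes from [1], [4]. Update (7) is projected online gradient descent [16], and its Lyapunov analysis follows the usual pattern of adaptive control. The passage from individually enforceable linear inequalities to their simultaneous enforcement is the idea of Blackwell's approachability theorem [17], [18]. Convexity in robust synthesis with rank-one uncertainty appears in [19]. To our knowledge, neither Theorem 1 for sets of models nor the simultaneous dissipativity in Theorems 2 and 3 has appeared before.

### D. Guarantees for the network

The following corollary solves Problem 2 when $p_i=1$ and the coupling and noise are bounded.

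**Corollary 1.** *Suppose that a certificate of level $\gamma$ exists, and that $|x_i(0)|^2\le\bar\beta_i$ and $\sup_T\beta_i(T)\le\bar\beta_i$ for each $i$.*

*(a) If all $p_i=1$ and each subsystem uses the controller of Theorem 3, then*
$$\gamma^{-2}\sum_{t<T}|y|^2\le E(T)+\sum_i\bar c_i\quad\text{for all }T.\tag{14}$$
*Each $\bar c_i$ depends only on the design of controller $i$, on $S_i^\star$ and on $\bar\beta_i$. If $E(\infty)<\infty$, then $x(t)\to0$ and all gains converge.*

*(b) For any $p_i$, if each subsystem uses Algorithm 1 with a set $\Omega_i\ni S_i^\star$, then*
$$\sum_{t<T}\Big(\gamma^{-2}|y|^2+\sum_i\mu_i|x_i|^2\Big)\le E(T)+2\sum_ic_i\bar\beta_i .$$

*Proof.* Sum (12) over $i$ and use (3). This gives (14) with the additional term $\sum_i\varepsilon_i\sum_{t<T}|r_i|^2$ on the left. If $E(\infty)<\infty$, all $r_i$ are square summable, and Theorem 3(b) applies. Part (b) follows in the same way from (9). ∎

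The controllers do not know $\gamma$, so (14) holds for every certified level simultaneously. The cost of not knowing the network is one constant per subsystem. No probing signal is used.

## V. Unbounded Coupling

With linear coupling, the initial gains may destabilize the network, so boundedness cannot be assumed. We give two remedies. The first needs no communication, and the second needs no additional actuator.

### A. An output relay

Suppose that a subsystem can mute its output, for example by withholding a transmitted signal or suspending a current injection. It continues to obey (1), but the interconnection receives $\hat y$ in place of $y$. For a fixed threshold $b>0$, set
$$\hat y(t)=\begin{cases}y(t),&V_{S(t)}(x(t))\le b,\\0,&\text{otherwise},\end{cases}\qquad\hat r=(v,\hat y).$$
Permanent muting would stabilize the network trivially, so we will also bound the number of muted steps.

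**Algorithm 2 (Adaptation with a relay).** Apply $u=K(S)x$ and the relay above. Fix $m=c_0b$, with $c_0$ as in the next proof. If $|\hat r(t)|^2\le m$, perform (7) with $\hat r(t)$ and $m$. Otherwise set $S(t+1)=S(t)$.

**Theorem 4.** *The following statements hold for every model in $\Sigma$, every initial state and all inputs, bounded or not.*

*(a) Under Algorithm 2, for each $S^\star\in\Omega$ the function $\hat V=\min\{V,b\}+m\Delta$ satisfies $0\le\hat V\le cb$ and*
$$\hat V(t+1)-\hat V(t)\le\hat r^\top S^\star\hat r+|w|^2-\mu|\hat r|^2 .\tag{15}$$

*(b) If $p=1$ and $\mathcal S\neq\emptyset$, there is a controller with relay, constructed from $\Sigma$ and $b$ alone, that satisfies (12) with $\hat r$ in place of $r$ for every $S^\star\in\mathcal S$. The constants do not depend on the inputs or the initial state. If $\hat r$ and $w$ are square summable, then so is $x$, and only finitely many steps are muted.*

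*Proof.* (a) We first show that, for some constant $c_1$,
$$\hat r^\top S^\star\hat r+|w|^2\ge\tfrac32\mu|\hat r|^2-c_1b.\tag{16}$$
At a muted step, $\hat r=(v,0)$, and (16) follows from $S^\star_{vv}\succeq2\mu I$.

At any other step, $|x|^2\le cb$. Hence $\hat r=r^0+e$, where $r^0=(v,D_2v+w_2)$ and $|e|^2\le cb$. Inequality (5) with $x=0$ and $S=S'=S^\star$ gives
$$(r^0)^\top(S^\star-2\mu I)r^0+|w|^2\ge0 .$$
Substituting $r^0=\hat r-e$ and using Young's inequality proves (16). Set $c_0=2(1+c_1)/\mu$.

Suppose that $|\hat r|^2>m$. Then $\Delta$ does not change, so $\hat V$ increases by at most $b$. By (16), the right side of (15) is at least $\mu m/2-c_1b=b$.

Suppose instead that $|\hat r|^2\le m$. Then (10) holds with $\hat r$, and it suffices to prove
$$\min\{V(t+1),b\}-\min\{V(t),b\}\le\hat r^\top S(t)\hat r+|w|^2-2\mu|\hat r|^2 .$$
If $V(t)\le b$, the left side is at most $V(t+1)-V(t)$, and (5) applies with $r=\hat r$. If $V(t)>b$, the left side is nonpositive. The right side is then nonnegative, since $\hat r=(v,0)$ and $S_{vv}\succeq2\mu I$. This proves (15). The bound on $\hat V$ follows from compactness of $\Omega$.

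(b) Take the sets $\Omega_\nu$ from Theorem 3, with constants $\mu_\nu\le1\le c_\nu$ from part (a). Run Algorithm 2 on $\Omega_\nu$ during stage $\nu$. End the stage as soon as its port energy satisfies
$$\mu_\nu\sum|\hat r|^2\ge(c_\nu+c_{\nu+1})b .$$

Choose $\varepsilon$ and $\nu_0$ with $S'=S^\star-\varepsilon I\in\Omega_{\nu_0}$, and consider the supply $\hat r^\top S'\hat r+|w|^2$. Let $\nu\ge\nu_0$. By (15), the supply accumulated within stage $\nu$ is always at least $-c_\nu b$. At the end of the stage it is at least $c_{\nu+1}b$. These stages therefore contribute at least $-c_{\nu_0}b$ in total.

In each earlier stage, the port energy is bounded by a constant if the final step is excluded. At the final step, the proof of (16) bounds the supply from below. Indeed, that proof uses only $S'\in\Omega_{\nu_0}$ and $|e|^2\le cb$, which holds with the constant of the current stage. This proves (12).

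If $\hat r$ is square summable, there is a last stage. Since $\|S(t+1)-S(t)\|\le\eta$, inequality (6) holds in that stage. If $w$ is square summable too, then $V$ is summable. Thus $x$ is square summable and $V>b$ only finitely often. ∎

**Corollary 2.** *Let the interconnection act on $\hat y$ and admit a certificate of level $\gamma$.*

*(a) If all $p_i=1$ and the controllers of Theorem 4(b) are used, then (14) holds for $\hat y$, with constants that do not depend on the signals. If $E(\infty)<\infty$, then $x(t)\to0$ and muting eventually stops.*

*(b) Suppose that each subsystem uses Algorithm 2 with $\Omega_i\ni S_i^\star$. Let $\Lambda$ bound $1/\mu_i$, $1/(1-\rho_i)$, $\|S_i^\star\|$ and the local constants $c$, for all $i$. Then the total number of muted steps is at most*
$$c(\Lambda)\Big(k+\frac{|x(0)|^2+E(\infty)}{b}\Big).$$

*(c) In the setting of (b), let $w=0$ and $v=M\hat y$. Suppose that the row and column sums of $(\|M_{jl}\|)$ are at most $\Lambda$, and that the undirected graph of $M$ is connected, with distance $d$. Then, for some $\alpha=\alpha(\Lambda)>0$, the number of muted steps of subsystem $i$ is at most*
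$$c(\Lambda)\Big(\frac{|x_i(0)|^2}{b}+\sum_je^{-\alpha d(i,j)}\Big).$$

*Proof.* Part (a) follows as in Corollary 1. For the other parts, note that $V_i>b$ at each muted step. By (6), the number of muted steps of subsystem $i$ is therefore at most
$$\frac1b\sum_tV_i(t)\le\frac{c(\Lambda)}b\Big(|x_i(0)|^2+\sum_t(|v_i|^2+|w_i|^2)\Big).\tag{17}$$
Summing (15) and using (3) gives $\sum_t|v|^2\le c(\Lambda)(kb+E(\infty))$. This proves (b).

For (c), we use exponential weights as in the Combes–Thomas argument [20]. Put $a_j=e^{-\alpha d(i,j)/2}$ and $\tilde y_j=a_j\hat y_j$. Then
$$a_jv_j=\big((M+\tilde M)\tilde y\big)_j,\qquad\tilde M_{jl}=(a_j/a_l-1)M_{jl}.$$
The operator norms of $M$ and $\tilde M$ are at most $\Lambda$ and $(e^{\alpha/2}-1)\Lambda$, respectively. Apply (3) with $T=1$ to the pair $(M\tilde y,\tilde y)$. For $\alpha\le1$, this gives
$$\sum_ja_j^2\,\hat r_j^\top S_j^\star\hat r_j\le c(\Lambda)\,\alpha\,|\tilde y|^2 .$$
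For small $\alpha$, the right side is at most $\frac12\sum_ja_j^2\mu_j|\hat r_j|^2$. Multiplying (15) by $a_j^2$ and summing over $j$ and $t$ now yields
$$\sum_t|v_i|^2\le c(\Lambda)\,b\sum_ja_j^2 .$$
The claim follows from (17). ∎

On subgraphs of a lattice of fixed dimension, the sum in (c) is bounded independently of $k$. The bound then holds for each individual subsystem, regardless of the network size.

### B. One shared scalar

Without a relay, it suffices to share the normalization. Common normalizing signals have been used in decentralized adaptive control before [21].

**Proposition 3.** *Suppose that a certificate exists for which the summand in (3) is nonpositive at each time, and that $E(\infty)<\infty$. Let each subsystem use Algorithm 1 with $\Omega_i\ni S_i^\star$ and the common value*
$$m(t)=\max\Big\{1,\ \max_i\max_{\tau\le t}|r_i(\tau)|^2\Big\}.$$
*Then $x$ is square summable.*

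*Proof.* Inequalities (8) and (11) require only that $m$ be nondecreasing and at least $|r_i|^2$. Put $U(t)=\sum_i(V_i(t)/m(t)+\Delta_i(t))$ and $\mu=\min_i\mu_i$. Summing (8) over $i$ and dividing by $m(t)$ gives
$$U(t+1)-U(t)\le|w|^2+\kappa|\xi|^2-\mu\,|r|^2/m(t).$$
Thus $\sum_t|r|^2/m(t)<\infty$. Since $m(t)-m(t-1)\le|r(t)|^2$, the series $\sum_t(1-m(t-1)/m(t))$ converges. The product of the ratios $m(t-1)/m(t)$ therefore has a positive limit, and $m$ is bounded. Summing (11) over $i$ and using (3) completes the proof. ∎

## VI. Examples

The first three examples show why adaptation, the input bound and the single output are needed in the results above. In them, the models are known and $w=0$. Supply rates are understood up to the small scaling factor described after Definition 1.

**Example 1 (Static gains do not suffice).** Consider $x^+=u+v$, $y=x$, and
$$s_\pm(v,y)=(v\pm y/2)^2-\tfrac9{10}y^2 .$$
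Each of these supply rates is enforceable, with $u=\pm x/2$ and $V=\frac{19}{20}x^2$.

Connect this subsystem to $x_2^+=\pm x_2/2+v_2$, $y_2=x_2$, through $v_1=\frac45y_2$ and $v_2=\frac45y_1$. For either sign there is a certificate, because
$$s_\mp(v_1,y_1)+s_\pm(v_2,y_2)=-\tfrac1{100}|y|^2 .$$
Under a static gain $K$, stability requires $(1\mp K)/2>16/25$. Thus $K<-0.28$ in one network and $K>0.28$ in the other.

Subsystem 1 has the same model and coupling weights in both networks. No static gain chosen from this information stabilizes both, whereas Corollary 2(a) applies to both.

**Example 2 (Without a relay, the constant must depend on the input bound).** Take the same subsystem with $x(0)=0$. Consider any deterministic controller that chooses $u(t)$ before seeing $v(t)$.

Given $a>0$, choose $v(0)=\pm a$ so that $|x(1)|\ge a$. Choose a sign $\sigma$ with $\sigma u(1)x(1)\le0$, and put $v(t)=-\sigma x(t)/2$ for $t=1,2$. Then $|x(2)|\ge|x(1)|/2$, and
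$$\sum_{t<3}s_\sigma=a^2-\tfrac9{10}\big(x(1)^2+x(2)^2\big)\le-a^2/8 .$$
Hence no such controller satisfies (12) for both supply rates with constants independent of the input bound.

**Example 3 (Two outputs).** Let $x^+=v$ and $y=(u,x-u)$. Consider
$$s_1=v^2-10y_1^2-\tfrac12y_2^2,\qquad s_2=v^2-\tfrac12y_1^2-10y_2^2 .$$
They are enforced by $u=0$ and $u=x$, respectively, with $V=\frac34x^2$. For every $u$, however, $s_1+s_2\le2v^2-5x^2$. Under the input $v\equiv1$, the accumulated sum tends to $-\infty$ for every controller. Theorems 1(a) and 3 therefore fail for $p=2$.

**Example 4 (A microgrid with limited line currents).** Let the ports be scalar, as in the microgrid of [1], and let
$$v_i=\sum_j\phi_{ij}(y_j-y_i).$$
Here $\phi_{ij}=\phi_{ji}$ is odd, bounded and in the sector $[0,a_{ij}]$. Then $v=-\mathcal L(t)y$ with $0\preceq\mathcal L(t)\preceq\mathcal L$, where $\mathcal L$ is the Laplacian with weights $a_{ij}$.

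Every quasi-definite supply rate for a scalar port is a positive multiple of
$$s_i=\frac{(v_i+f_iy_i)(v_i-h_iy_i)}{f_i+h_i},\qquad f_i,h_i>0 .$$
Suppose that the units can enforce such supply rates with $\mathcal L\prec\operatorname{diag}(f_i)$. The matrices $X=\operatorname{diag}(f_i)-\mathcal L(t)$ and $Y=\operatorname{diag}(h_i)+\mathcal L(t)$ are then uniformly positive definite, and
$$\sum_is_i=-y^\top X(X+Y)^{-1}Yy=-y^\top(X^{-1}+Y^{-1})^{-1}y .$$
A common small multiple of the $s_i$ is thus a certificate, and Corollary 1 applies under bounded noise. In contrast to [1, Algorithm 2], the units estimate no weighted degrees and agree on no common parameter.

## VII. Conclusions

For linear subsystems with one interconnection output, the enforceable quasi-definite supply rates form a convex set. One adaptive controller enforces all of them for bounded inputs, up to additive constants. With bounded coupling, or with output relays, local data therefore suffice to recover the gains certified by a centralized design with these supply rates.

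The guarantees concern convergence and gain up to an additive constant. We do not claim Lyapunov stability of the origin, or that the limiting gains stabilize the network if frozen. We have not settled the case of linear coupling with neither a relay nor a shared scalar. Further open questions concern dynamic supply rates and larger convex families for subsystems with several outputs.
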